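# Approximating Recurrent Neural Networks by Finite State Machines: The optimal number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms extract a finite state machine from a recurrent neural network language model (RNN-LM). We determine how many states such a machine needs in order to be within distance $\epsilon$ of a fixed network with $N$ hidden units. (a) For every analytic RNN-LM with vanishing gradients, a probabilistic finite automaton (PFA) with $O(\log^N(1/\epsilon))$ states matches the log-probability of every string to within $\epsilon$ per symbol. This covers contractive tanh and sigmoid networks, and Mamba-type networks with arbitrary weights. For the usual architectures the PFA can be built in time polynomial in $\log(1/\epsilon)$. (b) For almost every contractive tanh network, this bound is optimal even among weighted automata with real weights, while deterministic automata need $(1/\epsilon)^{\Theta(1)}$ states. (c) Neither hypothesis can be dropped: with ReLU, or without vanishing gradients, weighted automata may need $(1/\epsilon)^{\Omega(1)}$ states.

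**Keywords:** Recurrent Neural Networks, Finite State Machines, Hidden Markov Models, Distances, State complexity.

## 1 Introduction

A finite automaton can be inspected, composed with a specification and summed over exactly. A recurrent network offers no such operations, so it is natural to replace a trained network by an automaton that behaves almost like it. Existing methods fall into two families.

- **Deterministic extraction:** quantizing the hidden space [3], learning from queries [4] and fitting an $n$-gram model [5] all assign one state to each prefix. For a language model, the result is a deterministic probabilistic finite automaton (DPFA).
- **Nondeterministic extraction:** spectral methods [6, 7] return a weighted finite automaton (WFA), whose values need not be probabilities. Distillation into a hidden Markov model [8] returns a PFA.

Marzouk and de la Higuera [1] asked how well these three kinds of machine can approximate an RNN-LM. They studied the cost of comparing a given automaton with a given network, and obtained undecidability and hardness results. Those results do not say whether a small, accurate automaton exists, or which kind one should look for.

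We answer these questions for networks whose gradients vanish. The table gives the number of states needed for error $\epsilon$, for a fixed network of dimension $N$, as $\epsilon\to0$.

| Network | DPFA | PFA and WFA | Theorem |
|---|---|---|---|
| Every analytic network with vanishing gradients | | $O(\log^N\frac1\epsilon)$ | 4.4 |
| Almost every contractive tanh network | $(1/\epsilon)^{\Theta(1)}$ | $(\log\frac1\epsilon)^{N-o(1)}$, and not $o(\log^N\frac1\epsilon)$ | 5.4, 5.5 |
| A contractive ReLU network with $N=3$ | $\Omega(\epsilon^{-1/9})$ | $\Omega(\epsilon^{-1/9})$ | 5.6 |
| A tanh network without vanishing gradients | $(1/\epsilon)^{\Omega(1)}$ | $(1/\epsilon)^{\Omega(1)}$ | 5.7 |

Thus, on almost every contractive tanh network, deterministic extraction is exponentially worse in $\log(1/\epsilon)$ than it needs to be, and negative weights do not improve on the exponent achieved by hidden Markov models.

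Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 proves the upper bound and applies it to computing distances. Section 5 proves the lower bounds.

## 2 Related works

### 2.1 Comparing RNNs with automata

Equivalence of two ReLU RNN-LMs is undecidable [2], and so is equivalence of such a network and a DPFA [1]. Comparing the Chebyshev distance between an RNN-LM and a PFA with a threshold is NP-hard, even for a memoryless network [1]. Networks with Heaviside activation correspond exactly to a class of DPFAs [9].

### 2.2 Size of approximating automata

Miller and Hardt [10] show that a contractive RNN is approximated by one that reads only the last $O(\log(1/\epsilon))$ symbols. This gives an $n$-gram model with $(1/\epsilon)^{O(1)}$ states. Marzen and Crutchfield [11] obtain polynomial upper bounds by quantizing the predictive states of a hidden Markov process. Lacroce, Panangaden and Rabusseau [7] extract WFAs that are asymptotically optimal in spectral norm, over a one-letter alphabet. We know of no earlier subpolynomial bound for PFAs approximating these networks, and of no matching lower bound.

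Our construction combines two classical ideas. The first is Carleman's linearization of a nonlinear system on monomials [13]. The rate we obtain is also that of the eigenvalue bounds of Bandtlow and Jenkinson [14] for transfer operators of holomorphic contractions. Linearization produces signed weights. The second idea is that nonnegative realizations come from invariant polyhedral cones, as shown by Heller [15]. Our cone is in the spirit of Turakainen's addition of a dominant positive term [16]. The lower bounds start from the Hankel rank bound of Carlyle and Paz [17].

## 3 Definitions and Notations

Let $\Sigma$ be a finite alphabet and $\dashv$ an end marker.

**Definition 3.1.** An *RNN-LM* $R$ of dimension $N$ consists of a vector $h^{(0)}\in\mathbb R^N$, maps $f_a:\mathbb R^N\to\mathbb R^N$ for $a\in\Sigma$, and functions $p_a:\mathbb R^N\to(0,1)$ for $a\in\Sigma\cup\{\dashv\}$ that sum to $1$. For $w=w_1\cdots w_t$, put
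$$f_w=f_{w_t}\circ\dots\circ f_{w_1},\qquad p_w(h)=\prod_{i=1}^t p_{w_i}\big(f_{w_1\cdots w_{i-1}}(h)\big).$$
In the second formula the last symbol may be $\dashv$. The weight of $w\in\Sigma^*$ is $R(w)=p_{w\dashv}(h^{(0)})$. The model is *analytic* if all $f_a$ and $p_a$ are real analytic.

A *first-order* network with activation $\sigma$ has $f_a(h)=\sigma(Wh+W'_a)$ and $(p_a(h))_a=\mathrm{softmax}(Oh+O')$. This is the model of [1, 2], with the start marker absorbed into $h^{(0)}$. We use base $e$ in the softmax; a change of base only rescales $O$ and $O'$. The network is *contractive* if $\sigma$ is 1-Lipschitz and $\|W\|_2<1$.

**Definition 3.2.** Let $K$ be the closure of $\{f_u(h^{(0)}):u\in\Sigma^*\}$. An analytic RNN-LM has *vanishing gradients* if $K$ is bounded and there are $C>0$ and $\rho<1$ with
$$\|Df_v(h)\|\le C\rho^{|v|}\qquad\text{for all }h\in K,\ v\in\Sigma^*.$$

This is a uniform version of the phenomenon studied in [12]. It concerns reachable states only, so the network may still store discrete information forever in separate attractors. Since $p_\dashv$ is bounded below on $K$, the model is a probability distribution on $\Sigma^*$, and the length of a random string has an exponential tail.

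**Automata.** A WFA has real initial weights $I(q)$, transition weights $T(q,a,q')$ and final weights $P(q)$. The weight of a string is the sum, over the paths reading it, of the products of these weights. If $\mathcal A$ has $j$ states, every matrix $[\mathcal A(uv)]_{u,v}$ factors through $\mathbb R^j$ and so has rank at most $j$.

A PFA has nonnegative weights, with $\sum_qI(q)=1$ and $P(q)+\sum_{a,q'}T(q,a,q')=1$ for each $q$. A DPFA is a PFA with one initial state and at most one transition for each state and letter.

**Distances.** We write $d_\infty\le d_2\le d_1$ for the $\ell_\infty$ (Chebyshev), $\ell_2$ and $\ell_1$ distances between functions on $\Sigma^*$. We also use
$$d_{\log}(R,\mathcal A)=\sup_{w\in\Sigma^*}\frac{|\ln \mathcal A(w)-\ln R(w)|}{|w|+1}.$$
Suppose that $R$ and $\mathcal A$ are distributions with $d_{\log}\le\epsilon$, and let $L=\sum_w(|w|+1)R(w)$. Then $\mathrm{KL}(R\|\mathcal A)\le L\epsilon$, and
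$$d_1(R,\mathcal A)=2\sum_w(R(w)-\mathcal A(w))_+\le2L\epsilon.\tag{1}$$
We prove upper bounds for $d_{\log}$ and lower bounds for $d_\infty$, so both hold for all four distances. Let $\mathrm{size}_{\mathcal C}(R,\epsilon)$ be the least number of states of an automaton in the class $\mathcal C$ with $d_\infty(R,\mathcal A)\le\epsilon$.

## 4 Upper bounds for analytic RNN-LMs with vanishing gradients

### 4.1 Networks that satisfy the hypothesis

**Proposition 4.1.** *The following analytic RNN-LMs have vanishing gradients:*

1. *contractive first-order networks;*
2. *networks whose updates have the triangular form*
$$f_a(h)_j=\lambda_{a,j}(h_1,\dots,h_{j-1})\,h_j+\mu_{a,j}(h_1,\dots,h_{j-1}),\qquad|\lambda_{a,j}|<1.$$

*Proof.* In the first case the maps $f_a$ are finitely many strict contractions, which gives both conditions.

In the second case, suppose that the first $j-1$ coordinates are bounded on reachable states. By compactness, $|\lambda_{a,j}|$ is then bounded away from $1$ and $\mu_{a,j}$ is bounded, so $h_j$ is bounded. Hence $K$ is compact. On $K$ the Jacobians are triangular and bounded, with diagonal entries of modulus at most some $\rho\in(0,1)$. Each term in an entry of a product of $t$ such matrices has at most $N-1$ off-diagonal factors. The entry is therefore $O(t^{N-1}\rho^t)$. ∎

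The second case contains stacked Mamba [18] and minGRU [19] layers with analytic nonlinearities, **whatever their weights**. Order the coordinates layer by layer, and treat convolution buffers and the final output vector as coordinates with $\lambda=0$. Standard LSTMs and GRUs always have bounded reachable states, so for them only the gradient condition is an assumption.

### 4.2 Approximation by a PFA

**Problem.** *Given an analytic RNN-LM $R$ with vanishing gradients and $\epsilon>0$, find a small PFA $\mathcal A$ with $d_{\log}(R,\mathcal A)\le\epsilon$.*

The automaton will track the hidden state deterministically at a coarse resolution that does not depend on $\epsilon$. The remaining offset $x$ is not stored in any state. It is encoded in the forward weights, which are kept nearly proportional to the positive numbers $1\pm x^\alpha$.

For a power series $F=\sum_\alpha F_\alpha x^\alpha$ in $N$ variables, put $\|F\|=\sum_\alpha|F_\alpha|$. This norm is submultiplicative, and it bounds $|F(x)|$ for $|x|_\infty\le1$.

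Fix $m\ge1$ such that $Df_v(h)$ has $\ell_\infty$ operator norm at most $1/16$ for all $h\in K$ and $v\in\Sigma^m$. A *block* is a string in $\Sigma^m$, or a string $u{\dashv}$ with $|u|<m$.

**Proposition 4.2.** *There are a rational $r>0$, a finite set $\Gamma\subset\mathbb Q^N$, a point $c_0\in\Gamma$ with $|h^{(0)}-c_0|_\infty\le r/4$, and points $c\cdot v\in\Gamma$ for $c\in\Gamma$ and $v\in\Sigma^m$, such that:*

1. *each coordinate of $g_{c,v}(x)=\big(f_v(c+rx)-c\cdot v\big)/r$ has norm at most $1/4$;*
2. *for every block $v$, the series $\pi_{c,v}(x)=p_v(c+rx)/p_v(c)$ satisfies $\|\pi_{c,v}-1\|\le1/4$.*

*Proof.* Choose $\Gamma$ so that, in the maximum norm, each point of $K$ is within $r/16$ of $\Gamma$, and each $c\in\Gamma$ is within $r/16$ of some $h_c\in K$. Choose $c_0$ within $r/16$ of $h^{(0)}$, and $c\cdot v$ within $r/16$ of $f_v(h_c)\in K$.

For small $r$, the norm of $Df_v$ is at most $1/12$ within distance $r$ of $K$. Each coordinate of $g_{c,v}$ then has a constant term of modulus at most $1/8$ and a linear part of norm at most $1/12$.

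The finitely many functions $f_v$ and $p_v$ have bounded holomorphic extensions to a fixed complex neighbourhood of $K$. By Cauchy's estimates, the terms of degree at least two in $g_{c,v}$ have norm $O(r)$, uniformly in $c$. Likewise $\|\pi_{c,v}-1\|=O(r)$, since $p_v$ is bounded below near $K$. As $1/8+1/12<1/4$, every small enough $r$ works. ∎

For $d\ge1$, put $\delta=2\cdot4^{-d}$ and
$$\mathcal E_d=\{1\}\cup\{1+x^\alpha,\ 1-x^\alpha:\ 1\le|\alpha|\le d\}.$$

**Proposition 4.3.** *If $F$ is real and $\|F-1\|\le3/4$, there is a nonnegative rational combination $\tilde F$ of elements of $\mathcal E_d$ with $|\tilde F(x)-F(x)|\le\delta F(x)$ for all real $x$ with $|x|_\infty\le1/4$.*

*Proof.* Truncate $F$ at degree $d$ and round its coefficients to rationals, with total rounding error at most $4^{-d-1}$. The result satisfies $\|\tilde F-1\|\le1$, so $\tilde F_0\ge\sum_{\alpha\ne0}|\tilde F_\alpha|$. Thus
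$$\tilde F=\Big(\tilde F_0-\sum_{\alpha\ne0}|\tilde F_\alpha|\Big)\cdot1+\sum_{\alpha\ne0}|\tilde F_\alpha|\big(1+\mathrm{sgn}(\tilde F_\alpha)x^\alpha\big)$$
is a nonnegative combination. For $|x|_\infty\le1/4$, the error is at most $2\cdot4^{-d-1}$, and $F(x)\ge1/4$. ∎

• **Construction of a nonnegative WFA $\mathcal A_0$.** Write $y\approx y'$ when $y/y'\in[e^{-4\delta},e^{4\delta}]$. For $\varphi\in\mathcal E_d$ and $v\in\Sigma^m$ we have $\|\varphi\circ g_{c,v}-1\|\le1/4$, and hence
$$\|\pi_{c,v}\cdot(\varphi\circ g_{c,v})-1\|\le\tfrac14+\tfrac14+\tfrac1{16}<\tfrac34.$$
Apply Proposition 4.3 to this product, and to $\pi_{c,v}$ for the blocks $v=u{\dashv}$. Multiply each result by a rational approximation of $p_v(c)$ with relative error at most $\delta$. This gives nonnegative rationals $T_{c,v}(\varphi',\varphi)$ and $P_{c,u}(\varphi')$ such that, for all $|x|_\infty\le1/4$,
$$\sum_{\varphi'\in\mathcal E_d}\varphi'(x)\,T_{c,v}(\varphi',\varphi)\approx p_v(c+rx)\,\varphi(g_{c,v}(x)),\tag{2}$$
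$$\sum_{\varphi'\in\mathcal E_d}\varphi'(x)\,P_{c,u}(\varphi')\approx p_{u\dashv}(c+rx).\tag{3}$$
With $\varnothing$ denoting the empty string, define $\mathcal A_0$ as follows.

- The states are the triples $(c,\varphi,u)\in\Gamma\times\mathcal E_d\times\Sigma^{<m}$.
- The state $(c_0,\varphi,\varnothing)$ has a rational initial weight $\approx\varphi((h^{(0)}-c_0)/r)$. All other initial weights are zero.
- If $|ua|<m$, the letter $a$ leads from $(c,\varphi,u)$ to $(c,\varphi,ua)$ with weight $1$.
- If $v=ua$ has length $m$, the letter $a$ leads from $(c,\varphi',u)$ to $(c\cdot v,\varphi,\varnothing)$ with weight $T_{c,v}(\varphi',\varphi)$.
- The final weight of $(c,\varphi,u)$ is $P_{c,u}(\varphi)$.

Call $R$ *elementary* if its functions are given by everywhere defined formulas built from rational constants, arithmetic operations, $\exp$ and $\ln$, and $h^{(0)}$ is given in the same way. The usual analytic architectures with rational weights are elementary.

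**Theorem 4.4.** *Let $R$ be an analytic RNN-LM of dimension $N$ with vanishing gradients. For every $\epsilon\in(0,1/2)$, there is a PFA $\mathcal A$ with rational weights, total mass $1$ and $O(\log^N(1/\epsilon))$ states such that*
$$e^{-\epsilon(|w|+1)}\le\frac{\mathcal A(w)}{R(w)}\le e^{\epsilon(|w|+1)}\qquad\text{for every }w\in\Sigma^*.$$
*For a fixed elementary $R$, this PFA can be computed in time polynomial in $\log(1/\epsilon)$.*

*Proof.* Let $u$ consist of $j$ blocks of length $m$. All paths reading $u$ end at the same centre $c$. By Proposition 4.2 and induction, $f_u(h^{(0)})=c+rx$ with $|x|_\infty\le1/4$.

We claim that the forward weight of $(c,\varphi,\varnothing)$ is $p_u(h^{(0)})\varphi(x)$, up to a factor $e^{\pm4\delta(j+1)}$. This holds for $j=0$. All terms in (2) are nonnegative, so a common bound on their relative errors also bounds the relative error of their sum. Hence (2) gives the induction step. Applying (3) to the last block yields
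$$d_{\log}(R,\mathcal A_0)\le8\delta.$$
The total mass $Z=\sum_w\mathcal A_0(w)$ lies between the two sums $\sum_wR(w)e^{\pm8\delta(|w|+1)}$. Since the length has an exponential tail, $|\ln Z|=O(\delta)$ for small $\delta$.

We now normalize. Delete the states that lie on no path of positive weight from an initial to a final state. For each remaining $q$, let $z_q$ be the total weight of all strings read from $q$. Then $0<z_q<\infty$, because $Z$ is finite. The weights
$$I(q)z_q/Z,\qquad T(q,a,q')z_{q'}/z_q,\qquad P(q)/z_q$$
define a PFA $\mathcal A$ that computes $\mathcal A_0/Z$. Thus $d_{\log}(R,\mathcal A)=O(\delta)$, and it suffices to take $d=\log_4(1/\epsilon)+O(1)$. The number of states is at most $2|\Gamma|\,|\Sigma^{<m}|\binom{N+d}{N}$.

For the running time, the data of Proposition 4.2 depend only on $R$. We need $O(d^N)$ Taylor expansions of degree $d$, each to $O(d)$ bits. Truncated power series arithmetic on the fixed formulas for $R$ computes them in time polynomial in $d$. Finally, $z$ solves the rational system $(\mathrm{Id}-\sum_aT_a)z=P$, where $T_a$ is the transition matrix of $a$. This system is nonsingular: every state is useful and $Z$ is finite, so the series $\sum_t(\sum_aT_a)^t$ converges. ∎

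### 4.3 Computing distances to an automaton

**Problem.** *For a fixed network $R$, given a rational PFA $\mathcal B$ of total mass $1$ and $\epsilon>0$ in binary, estimate the distance between $R$ and $\mathcal B$.*

We use a result of Bhattacharyya, Cormode, Fu and Meel [21]. They give a fully polynomial randomized approximation scheme for the total variation distance between two smooth, structured-decomposable probabilistic circuits with a common architecture. Two hidden Markov models with the same number of states, unrolled to the same length, form such a pair.

**Corollary 4.5.** *Fix an elementary RNN-LM $R$ with vanishing gradients.*

1. *$d_2(R,\mathcal B)$ can be computed to within $\epsilon$ in time polynomial in $|\mathcal B|$ and $\log(1/\epsilon)$.*
2. *Given $\eta\in(0,1)$, $d_1(R,\mathcal B)$ can be estimated to within $\eta\,d_1(R,\mathcal B)+\epsilon$, with probability at least $2/3$, in time polynomial in $|\mathcal B|$, $\log(1/\epsilon)$ and $1/\eta$.*

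*Proof.* Replace $R$ by the PFA $\mathcal A$ of Theorem 4.4. By (1), this changes both distances by $O(\epsilon)$.

As in [20], $d_2(\mathcal A,\mathcal B)^2$ is a linear combination of the total weights of three product automata. Each is found by solving a linear system.

For $d_1$, choose $t=O(\log(1/\epsilon))$ so that $\mathcal A$ gives mass $O(\epsilon)$ to strings of length at least $t$. Pad each string with end markers and keep its first $t$ symbols. This changes $d_1$ by at most twice that mass. The two resulting distributions are hidden Markov models of length $t$, which we pad to the same number of states. Apply [21] and rescale $\epsilon$. ∎

Unless P = NP, the first statement fails for $d_\infty$, because the hardness reduction in [1] works with a fixed memoryless network.

## 5 Lower bounds for first-order RNN-LMs

In Sections 5.1 and 5.2, fix $N\ge1$ and an alphabet containing $0$ and $1$, and put $S=|\Sigma|$. Let $\Theta\subset\mathbb R^M$ be the open convex set of parameters $\theta=(h^{(0)},W,(W'_a)_a,O,O')$ with $\|W\|_2<1$. Let $R_\theta$ be the corresponding tanh network. "Almost every" refers to Lebesgue measure on $\Theta$.

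### 5.1 Approximation by a WFA

For $k\ge1$, put $n=2^k$ and consider the $n^N\times n^N$ matrix
$$H_k(\theta)=\big[R_\theta(uv0^{N-1})\big]_{u,v\in\{0,1\}^{Nk}},\qquad D_k(\theta)=\det H_k(\theta).$$
We show that $D_k$ is usually not too small. We first estimate its leading term along one line of parameters, and then transfer the estimate to the rest of $\Theta$.

Call a power series in $s$ *$\beta$-large* if it has a first nonzero term $\kappa s^\nu$, with $\nu\le\beta$ and $|\kappa|\ge e^{-\beta}$. The values of $\beta$ add under multiplication.

• **Construction of a line of networks $\theta(s)$.**

- $h^{(0)}=0$ and $W=s\Pi$, where $\Pi h=(h_N,h_1,\dots,h_{N-1})$.
- $W'_1=(-\frac12\ln3,0,\dots,0)$, and all other embeddings are zero.
- The logit of the letter $1$ is $2sh_N$, and all other logits are zero.

**Proposition 5.1.** *$D_k(\theta(s))$ is $O(n^{N+1})$-large, with a constant that depends only on $N$ and $S$.*

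*Proof.* **Step 1: reduction to one variable.** Put $z=sh_N$ and $\zeta=e^{2z}$. As functions of $z$,
$$p_0=p_\dashv=\frac1{S+\zeta},\qquad p_1=\frac\zeta{S+\zeta}.$$
Reading $0$ or $1$ sets the first neuron to
$$\tau_0(z)=\frac{\zeta-1}{\zeta+1}\qquad\text{or}\qquad\tau_1(z)=\frac{\zeta-3}{\zeta+3}.$$
This value passes $N-1$ times through $y\mapsto\tanh(sy)$ on its way to the last neuron. So if the letter $a$ is read when the current value is $z$, the value $N$ steps later is
$$F_a(z)=s^N\big(\tau_a(z)+O(s)\big).$$
Here $O(s)$ means $s$ times a function that is holomorphic near the origin in all its variables. The $N$ residue classes of positions therefore evolve independently, each starting from $z=0$.

For binary strings define
$$z_\varnothing=0,\qquad z_{ua}=F_a(z_u),\qquad G_\varnothing=p_0,\qquad G_{av}=p_a\cdot(G_v\circ F_a).$$
Up to a reordering of rows and columns, $H_k(\theta(s))$ is the $N$-th Kronecker power of the $n\times n$ matrix
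$$J=\big[\varpi_u\,G_v(z_u)\big]_{u,v\in\{0,1\}^k},$$
where $\varpi_u=(S+1)^{-k}+O(s)$ is the probability of reading $u$ in one residue class. Thus $D_k=\pm(\det J)^{Nn^{N-1}}$. It suffices to show that $\det[G_v(z_u)]$ is $O(n^2)$-large.

**Step 2: the prefixes.** Let $V(z_1,\dots,z_n)=\prod_{i<i'}(z_{i'}-z_i)$. We have $\tau_0(0)-\tau_1(0)=1/2$, $\tau_0'(0)=1$ and $\tau_1'(0)=3/4$. So if the longest common suffix of $u\ne u'$ has length $j$, then $z_u-z_{u'}$ has order $N(j+1)$ in $s$, with a leading coefficient of modulus at least $2^{-j-1}$. There are $n^22^{-j-2}$ such unordered pairs. Summing over $j$ shows that $V((z_u)_u)$ is $Nn^2$-large.

**Step 3: the suffixes.** For independent variables $z_1,\dots,z_n$, let $\Delta_k=\det[G_v(z_i)]$, where $v$ ranges over $\{0,1\}^k$. We prove by induction that
$$\Delta_k=s^{\nu_k}\,V(z_1,\dots,z_n)\,Q_k(z_1,\dots,z_n,s),\tag{4}$$
where $Q_k$ is holomorphic near the origin and, with $\gamma_k=Q_k(0)$ and $B=4(S+1)$,
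$$\nu_k\le N4^k,\qquad|\gamma_k|\ge B^{-3\cdot4^k}.$$
For $k=0$, take $\nu_0=0$ and $\gamma_0=1/(S+1)$.

Take the Laplace expansion of $\Delta_{k+1}$ along the $n$ columns whose strings begin with $0$. By (4), the minor on a set $X$ of $n$ rows and on the columns beginning with $a$ equals
$$s^{\nu_k+Nn(n-1)/2}\Big(\gamma_k\det\big[p_a(z_i)\tau_a(z_i)^j\big]_{i\in X,\ 0\le j<n}+O(s)\Big).$$
Recombining the leading terms by the same expansion gives
$$\Delta_{k+1}=s^{2\nu_k+Nn(n-1)}\Big(\gamma_k^2\det\big[p_a(z_i)\tau_a(z_i)^j\big]_{i,\,(a,j)}+O(s)\Big).$$
The bracket is alternating in $z_1,\dots,z_{2n}$, so it is divisible by $V$. We obtain (4) with
$$\nu_{k+1}=2\nu_k+Nn(n-1),\qquad\gamma_{k+1}=\gamma_k^2\,\omega,$$
where $\omega$ is the determinant of the first $2n$ Taylor coefficients in $z$ of the $2n$ functions $p_a\tau_a^j$.

We claim that $\omega\ne0$. Suppose that $p_0A_0(\tau_0)+p_1A_1(\tau_1)$ vanishes to order $2n$ at $z=0$, where $A_0$ and $A_1$ are polynomials of degree less than $n$. Clearing denominators gives
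$$\tilde A_0(\zeta)(\zeta+3)^{n-1}+\zeta\,\tilde A_1(\zeta)(\zeta+1)^{n-1},$$
where $\tilde A_0=(\zeta+1)^{n-1}A_0(\tau_0)$ and $\tilde A_1=(\zeta+3)^{n-1}A_1(\tau_1)$ have degree less than $n$. This polynomial has degree less than $2n$ and a zero of order $2n$ at $\zeta=1$, so it is zero. Then $\zeta(\zeta+1)^{n-1}$ divides $\tilde A_0$. This forces $A_0=0$ and hence $A_1=0$, proving the claim.

To bound $\omega$, expand in $\xi=\zeta-1=2z+\cdots$ instead of $z$. This divides the determinant by $2^{n(2n-1)}$. The coefficient of $\xi^i$ in each of $p_0,p_1,\tau_0,\tau_1$ lies in $B^{-i-1}\mathbb Z$. Hence the coefficient of $\xi^i$ in $p_a\tau_a^j$ lies in $B^{-i-j-1}\mathbb Z\subset B^{-3n}\mathbb Z$. A nonzero determinant of order $2n$ with such entries has modulus at least $B^{-6n^2}$. So $|\omega|\ge B^{-6\cdot4^k}$, which completes the induction.

Finally, substitute the values $z_u=O(s)$ in (4) and use Step 2. ∎

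**Proposition 5.2.** *Every compact convex set $\Theta_0\subset\Theta$ has a connected open neighbourhood $U\subset\mathbb C^M$ on which all the functions $\theta\mapsto R_\theta(w)$ are holomorphic and bounded by $1$ in modulus.*

*Proof.* Choose $\rho<\rho'<1$ with $\|W\|_2\le\rho$ on $\Theta_0$, and a small $\eta>0$ with $\rho'\le\cos^2\eta$. On the strip $|\mathrm{Im}\,z|\le\eta$ we have $|\tanh'z|\le1/\cos^2\eta$.

Let a complex $\theta$ be within $\eta'$ of some $\theta_0\in\Theta_0$, and run both networks on the same string. The real run stays in a fixed bounded set. If the two hidden states are within $\eta$ in Euclidean norm, the next pre-activations are within $\rho\eta+O(\eta')\le\rho'\eta$, for small $\eta'$. The next hidden states are then within $\eta$ again. So the runs stay within $\eta$ forever.

The real next-symbol probabilities are uniformly bounded away from $1$. For small $\eta$ and $\eta'$, the complex ones are therefore holomorphic and of modulus at most $1$. Let $U$ be the $\eta'$-neighbourhood of $\Theta_0$. ∎

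The next statement is a standard kind of estimate in potential theory. We include its proof.

**Proposition 5.3.** *Let $U\subset\mathbb C^M$ be connected and open, and let $Y\subset U$ and $\Theta_0\subset U\cap\mathbb R^M$ be compact. There is a constant $C$ such that every holomorphic $F$ on $U$ with $|F|\le1$ satisfies*
$$\int_{\Theta_0}\ln\frac1{|F(\theta)|}\,d\theta\le C\ln\frac1{|F(y)|}\qquad\text{for all }y\in Y.$$

*Proof.* The function $\phi=\ln(1/|F|)$ takes values in $[0,\infty]$. It is superharmonic or identically infinite, both on $U$ and in each variable separately. By compactness, it suffices to bound its integral over a small cube around each point of $\Theta_0$. Translate and rescale so that this point is $0$ and $U$ contains the closed unit polydisc.

For poles within $1/4$ of $i/2$, the Poisson kernel of the upper half-disc is at least some $c>0$ on $[-1/2,1/2]$. Using this in each variable in turn gives
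$$\phi(z)\ge c^M\int_{[-1/2,1/2]^M}\phi$$
for every $z$ in the open polydisc $\Omega$ of radius $1/4$ around $(i/2,\dots,i/2)$.

It remains to find $z\in\Omega$ with $\phi(z)\le C\phi(y)$. Suppose that the ball $B(x,4r)$ lies in $U$, that $y\in B(x,r)$, and that $|x'-x|\le r$. The mean of $\phi$ over $B(y,3r)$ is at most $\phi(y)$. This ball contains $B(x',r)$, so some $y'\in B(x',r)$ has $\phi(y')\le3^{2M}\phi(y)$. By connectedness and compactness, for a fixed small $r$, a bounded number of such steps leads from any point of $Y$ into $\Omega$. ∎

**Theorem 5.4.** *For almost every $\theta\in\Theta$,*
$$\limsup_{\epsilon\to0}\frac{\mathrm{size}_{\rm WFA}(R_\theta,\epsilon)}{\ln^N(1/\epsilon)}>0\qquad\text{and}\qquad\mathrm{size}_{\rm WFA}(R_\theta,\epsilon)=\Omega\!\left(\frac{\ln^N(1/\epsilon)}{(\ln\ln(1/\epsilon))^{2N}}\right).$$
*Moreover, let $\Theta_0\subset\Theta$ be compact and let $\eta>0$. There is $c>0$ such that, for each small $\epsilon$, we have $\mathrm{size}_{\rm WFA}(R_\theta,\epsilon)\ge c\ln^N(1/\epsilon)$ for all $\theta\in\Theta_0$ outside a set of measure at most $\eta$.*

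*Proof.* We may assume that $\Theta_0$ is convex and contains $\theta(0)$. Countably many such sets cover $\Theta$. Take $U$ from Proposition 5.2, so that $\hat D_k=D_k/(n^N)!$ is bounded by $1$ on $U$.

Fix $r\in(0,1)$ such that $Y=\{\theta(s):s\in\mathbb C,\ |s|\le r\}$ lies in $U$. By Proposition 5.1 and Cauchy's estimate, some $y\in Y$ has $\ln(1/|\hat D_k(y)|)=O(n^{N+1})$. By Proposition 5.3, the nonnegative functions
$$X_k(\theta)=n^{-N-1}\ln\frac1{|\hat D_k(\theta)|}$$
satisfy $\int_{\Theta_0}X_k\le C$ for all $k$.

For real $\theta$, the entries of $H_k(\theta)$ are probabilities of distinct strings, so its singular values are at most $1$. Suppose that a WFA with at most $n^N/2$ states is within $\epsilon$ of $R_\theta$. Then $H_k(\theta)$ is within $n^N\epsilon$, in spectral norm, of a matrix of rank at most $n^N/2$. Hence
$$|\hat D_k|\le|D_k|\le(n^N\epsilon)^{n^N/2},$$
and so $\ln(1/\epsilon)\le2nX_k+N\ln n$. We have shown that
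$$\ln(1/\epsilon)>2^k\big(2X_k(\theta)+N\big)\quad\Longrightarrow\quad\mathrm{size}_{\rm WFA}(R_\theta,\epsilon)>2^{kN-1}.\tag{5}$$

By Fatou's lemma, $\liminf_kX_k$ is finite almost everywhere. With (5), this gives the first assertion.

The series $\sum_kX_k/k^2$ is integrable. So almost everywhere, $2X_k+N<k^2$ for all large $k$. Taking the largest $k$ with $2^kk^2\le\ln(1/\epsilon)$ gives the second assertion.

Finally, Markov's inequality gives $X_k\le C/\eta$ outside a set of measure at most $\eta$. Taking the largest $k$ with $2^k(2C/\eta+N)<\ln(1/\epsilon)$ gives the third. ∎

### 5.2 Approximation by a DPFA

**Theorem 5.5.** *For every $\theta\in\Theta$, $\mathrm{size}_{\rm DPFA}(R_\theta,\epsilon)=O(\epsilon^{-N})$. For almost every $\theta\in\Theta$, there is $c>0$ such that $\mathrm{size}_{\rm DPFA}(R_\theta,\epsilon)=\Omega(\epsilon^{-c})$.*

*Proof.* For the upper bound, round the hidden state to a grid of mesh $\eta$ after each step. By contraction, the error stays $O(\eta)$. This gives a DPFA with $O(\eta^{-N})$ states and $d_{\log}=O(\eta)$.

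For the lower bound, put $\psi(h)=p_1(h)\,p_\dashv(f_1(h))/p_\dashv(h)$, so that
$$R_\theta(w1)/R_\theta(w)=\psi(f_w(h^{(0)})).$$
Let $h_*$ be the fixed point of $f_0$, and let $\Phi=(\psi\circ f_{0^i})_{0\le i<N}$. By the implicit function theorem, $\det D\Phi(h_*)$ is analytic in $\theta$.

This function is not identically zero. Take $W=\Pi/2$, zero embeddings, logit $h_N$ for the letter $1$, and all other logits zero. Then $h_*=0$, and the rows of $D\Phi(0)$ are positive multiples of the independent vectors $\mathbf e_N^\top W^i\big(\mathrm{Id}-W/(S+1)\big)$.

So for almost every $\theta$, both $D\Phi(h_*)$ and $W$ are invertible, and $W'_0\ne W'_1$. Fix such a $\theta$. Each $f_a$ maps into the cube $Q=[-1,1]^N$ and is bi-Lipschitz on it. Since $f_0(h)\ne f_1(h)$ for all $h$, these two contractions have distinct fixed points. Choose $j$ so large that $f_{0^j}(Q)$ and $f_{1^j}(Q)$ are disjoint and $\Phi$ is bi-Lipschitz on $f_{0^j}(Q)$.

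Let $u\ne u'$ be two of the $2^k$ strings in $0\{0^j,1^j\}^k0^j$. Just after the last block where they differ, their hidden states are separated by at least a positive constant. At the end they are separated by at least $e^{-O(k)}$. Hence, for some $i<N$, the values of $\psi$ after $u0^i$ and $u'0^i$ differ by at least $e^{-O(k)}$. All next-symbol probabilities are bounded below, so
$$\big|R_\theta(u0^i1)R_\theta(u'0^i)-R_\theta(u0^i)R_\theta(u'0^i1)\big|\ge e^{-Ck}$$
for a constant $C$.

In a DPFA, the corresponding expression is zero if $u$ and $u'$ reach the same state, or if one of them cannot be read. Changing the four probabilities by at most $\epsilon$ changes the expression by at most $4\epsilon$. So the DPFA has at least $2^k$ states whenever $4\epsilon<e^{-Ck}$. ∎

### 5.3 ReLU networks and networks without vanishing gradients

**Theorem 5.6.** *There is a contractive ReLU network $R$ with three neurons such that $\mathrm{size}_{\rm WFA}(R,\epsilon)=\Omega(\epsilon^{-1/9})$.*

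*Proof.* Let $\Sigma=\{0,1,a,b,c,\#\}$. Give $a,b,c$ the values $1,2,3$, and the other letters the value $0$. The neurons start at zero, and a letter $\ell$ updates them simultaneously by
$$x\leftarrow\big(\tfrac x2+[\ell=1]\big)_+,\qquad y\leftarrow\big(\tfrac y4+\mathrm{val}(\ell)\big)_+,\qquad z\leftarrow\big(\tfrac{x-y}4-[\ell\ne\#]\big)_+.$$
The squared Frobenius norm of $W$ is $7/16$, so the network is contractive. The logit of $\dashv$ is $z$, and the other logits are zero. Since $x\le2$ and $y\ge0$, we have $z=0$ except just after $\#$.

Put $n=4^k$ and $\eta=1/(4n^2)$, and let $0\le i,j<n$. Let $u_i$ list the $2k$ binary digits of $i$, least significant first. Let $v_j$ list the $k$ base-four digits of $j$ in the same order, written with $0,a,b,c$, followed by $0^{k+1}\#$. Just before the last letter of $u_iv_j$, we have $x=i/n^2$ and $y=j/n^2$. Thus
$$7^{4k+2}R(u_iv_j)=g\big(\eta\,(i-j)_+\big),\qquad g(z)=\frac{e^z}{6+e^z}.$$
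Take second differences in $i$, for $1\le i,j\le n-2$. The resulting matrix has diagonal entries $g(\eta)-g(0)=\Omega(\eta)$, and all its other entries are $O(\eta^2)$.

Replacing $R$ by a WFA within $\epsilon\le n^{-9}$ changes each entry by at most $4\cdot7^{4k+2}n^{-9}$. This is $o(\eta/n)$, because $7^4<4^6$. For large $k$ the matrix stays strictly diagonally dominant, so the WFA has at least $n-2$ states. ∎

**Theorem 5.7.** *There are a first-order tanh network $R$ and $c>0$ such that $\mathrm{size}_{\rm WFA}(R,\epsilon)=\Omega(\epsilon^{-c})$.*

*Proof.* Finite sums $\sum_ic_i\tanh(\alpha_ix+\beta_it+\gamma_i)$ approximate every $C^1$ function of $(x,t)$, together with its first derivatives, uniformly on compact sets [22]. Let $t$ encode the input letter, take these tanh terms as the neurons, and put $x=\sum_ic_ih_i$. In this way a first-order network can update the scalar $x$, starting from $0$, by $C^1$ approximations of any prescribed smooth maps.

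Let $\Sigma=\{0,1,a,b\}$. Let $0$ and $1$ act by maps close to $\frac23x-1$ and $\frac23x+1$. Let $a$ and $b$ act by one and the same map $F$, close to $3\cos\pi x$. Put $J=[-2,2]$, $J_a=[1,2]$ and $J_b=[-2,-1]$. With close enough approximations:

- all three maps send $[-4,4]$ into itself;
- the first two are $\frac34$-Lipschitz there, and their images of $J$ cover $J$;
- $F$ is $10$-Lipschitz there, and both $F(J_a)$ and $F(J_b)$ contain $J$.

Choose logits linear in $x$ such that $p_a\ge0.9$ for $x\ge\frac12$ and $p_b\ge0.9$ for $x\le-\frac12$.

For each $v\in\{a,b\}^k$, taking preimages gives $x_v\in J$ with $F^{t-1}(x_v)\in J_{v_t}$ for $1\le t\le k$. Taking preimages under the first two maps gives a binary string $u_v$ of length $O(k)$ that leads from $0$ to within $10^{-k}/2$ of $x_v$.

Let $E[v,v']$ be the conditional probability of reading $v'\in\{a,b\}^k$ after $u_v$. The matrix $E$ is nonnegative, its row sums are at most $1$, and its diagonal entries are at least $0.9^k$. Since $a$ and $b$ act alike, $R(u_vv')=r_vE[v,v']$, where $r_v\ge e^{-Ck}$ does not depend on $v'$.

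Let $\mathcal A$ be a WFA within $2^{-k}e^{-Ck}$ of $R$. The matrix $[\mathcal A(u_vv')/r_v]$ has absolute row sums at most $2$, so its eigenvalues have modulus at most $2$. Its trace is at least $1.8^k-1$. Its rank is therefore at least $(1.8^k-1)/2$. ∎

**Remarks:**

- **The exponent is the number of neurons.** By Theorems 4.4 and 5.4, almost every contractive tanh network satisfies $\ln\mathrm{size}_{\rm PFA}(R,\epsilon)/\ln\ln(1/\epsilon)\to N$. The same holds for WFAs.
- **Finite precision.** A finite-precision implementation of a network is a DPFA. For almost every contractive tanh network it needs $\Omega(\log(1/\epsilon))$ bits of state. Our PFA generates strings with $N\log_2\log(1/\epsilon)+O(1)$ bits of state. This comparison concerns generation: computing probabilities with a PFA requires its whole forward vector.
- **The activation matters.** Replacing ReLU by softplus in Theorem 5.6, with the same weights, gives a network for which $O(\log^3(1/\epsilon))$ states suffice.

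## 6 Conclusion and perspectives

An analytic RNN-LM with vanishing gradients is, to within $\epsilon$ per symbol, a hidden Markov model with $O(\log^N(1/\epsilon))$ states. For almost every contractive tanh network this order cannot be improved, and deterministic automata need polynomially many states in $1/\epsilon$.

These results are asymptotic in $\epsilon$ for a fixed network. The constants can be very large, and we do not claim that the construction is practical for wide networks. Several questions remain. Can the $\log\log$ factor in Theorem 5.4 be removed for all small $\epsilon$ at once? Does a polylogarithmic bound hold when gradients are only bounded? Can a PFA of this size be found from queries, without access to the weights?
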